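# The Cost of Approximate Null-Controllability for Piecewise Linear Markov Switch Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system switched by a Markov chain can be approximately null-controllable without being exactly null-controllable. We ask how much energy it then needs to reach a mean-square error $\delta$. We consider finitely many modes, time-independent coefficients and multiplicative jumps, with or without a cap on the number of jumps. For every initial state that can be steered to zero approximately but not exactly, the minimal energy is equivalent to $\kappa\delta^{-\alpha}$ as $\delta\to0$, where $\alpha$ is a positive rational number. The exponent does not depend on the horizon. Nor does it depend on the values of the nonzero jump rates, when the dynamics between jumps and the jump maps are kept fixed. Every positive rational occurs in dimension two with one control, and $p\ge2$ modes suffice to obtain $\alpha=2^p-1$.

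**Résumé.** On considère un système linéaire à sauts multiplicatifs, à coefficients indépendants du temps, commuté par une chaîne de Markov finie. Si un état initial peut être conduit à zéro de façon approchée mais non exacte, l'énergie minimale pour une erreur quadratique moyenne $\delta$ équivaut à $\kappa\delta^{-\alpha}$, avec $\alpha>0$ rationnel. Cet exposant ne dépend ni de l'horizon ni, à dynamiques entre les sauts et applications de saut fixées, des valeurs des taux non nuls. Tout rationnel strictement positif est réalisé en dimension deux avec un seul contrôle.

## 1 Introduction

We study the energy needed to bring a piecewise linear Markov switch process close to the origin. The process has a mode $\Gamma$, which is an uncontrolled finite Markov chain, and a state $X$. The state follows a controlled linear equation in each mode and undergoes a linear jump when the mode changes.

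Invariance criteria for approximate and approximate null-controllability of these systems were obtained in [7] and [6]. Approximately reachable targets are described in [5]. In [4], Goreac characterized exact null-controllability through the limit of a family of penalized Riccati equations. He also exhibited a planar system that is approximately, but not exactly, null-controllable. This gap is due to the switching of the coefficients. It is absent for deterministic systems, and Lü and Wang [10] recently proved that it is absent for Brownian systems with constant coefficients.

These results say when the gap occurs. We ask how wide it is: *how fast does the energy blow up as the tolerated error $\delta$ tends to zero?* The analogous question for heat equations is classical (see [3]), but it does not seem to have been raised for switch systems. The terminal state lives in an infinite-dimensional space of random variables, so no particular growth is forced a priori.

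We prove that the growth is always a pure power $\kappa\delta^{-\alpha}$, with $\alpha$ rational and independent of the horizon (Theorem 6). The exponent is read from one algebraic Riccati system, and its numerator and denominator are explicitly bounded. The same analysis gives the rate at which the penalized metrics of [4] degenerate (Corollary 7). Once the dynamics between jumps and the jump maps are fixed, $\alpha$ depends on the chain only through its transition graph (Theorem 9). Finally, every positive rational is an exponent (Theorem 12). The example of [4] has $\alpha=3$.

One step of the proof combines a semialgebraic growth bound with a time iteration in the manner of Lebeau and Robbiano [9]. This combination is used in [10] to construct exact null controls. Here it must be made uniform in a penalization under which the Riccati solutions degenerate. The existence of $\kappa$ and the independence of the rates need different arguments. Fractional powers are familiar from deterministic cheap control [11]. Rational exponents fixed by averaging relations on a graph, as in Section 3.4, were found by Krüger and Renfrew [8] for the Dyson equation of random matrix theory.

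Section 2 contains the model and the comparison tools. Section 3.1 gives the asymptotics of the Riccati flow, and Section 3.2 deduces the power law. The jump rates are treated in Section 3.3 and the examples in Section 3.4.

## 2 Model and Preliminaries

### 2.1 The Model

Let $\Gamma$ be a Markov chain on a set $E$ with $p$ elements. It jumps from $i$ to $j\neq i$ at rate $r_{ij}\ge0$. We put $r_{ii}=0$ and $\lambda_i=\sum_jr_{ij}$. Let $q$ be its jump measure, $\widehat q$ the compensator and $\widetilde q=q-\widehat q$. Expectation given $\Gamma_0=i$ is written $\mathbb E^i$. The state solves

$$dX_t=(A_{\Gamma_t}X_t+B_{\Gamma_t}u_t)\,dt+\int_EC_{\Gamma_{t-},j}X_{t-}\,\widetilde q(dt,dj),\qquad X_0=x\in\mathbb R^N.\tag{1}$$

Here $A_i,C_{ij}\in\mathbb R^{N\times N}$ and $B_i\in\mathbb R^{N\times d}$. A control is admissible on $[0,T]$ if it is progressively measurable for the filtration of $\Gamma$ and $\mathbb E^i\int_0^T|u_t|^2dt<\infty$. Set

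$$F_i=A_i-\sum_jr_{ij}C_{ij},\qquad J_{ij}=I+C_{ij}.$$

In mode $i$ one has $\dot X=F_iX+B_iu$, and a jump to $j$ replaces $X$ by $J_{ij}X$.

In [4] the chain stops after $M$ jumps. That model is a special case of ours: take $E\times\{0,\dots,M\}$ as the set of modes, with the second coordinate counting the jumps.

### 2.2 Technical Preliminaries

Let $\mathbb S_{++}$ be the set of families $K=(K_i)_{i\in E}$ of positive definite $N\times N$ matrices. Products, inverses and inequalities are taken mode by mode, and $\det K=\prod_i\det K_i$. For $K\in\mathbb S_{++}$ define

$$\mathcal H_i(K)=\lambda_iK_i-F_iK_i-K_iF_i^*-\sum_jr_{ij}K_iJ_{ij}^*K_j^{-1}J_{ij}K_i,\qquad\mathcal R(K)=\mathcal H(K)+BB^*.\tag{2}$$

We use two properties of these maps.

**(H1)** $\mathcal H$ is positively homogeneous and concave, hence superadditive. Indeed,
$$-\langle K_j^{-1}J_{ij}K_iy,J_{ij}K_iy\rangle=\min_z\big(\langle K_jz,z\rangle-2\langle J_{ij}K_iy,z\rangle\big)$$
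is a minimum of linear functions of $K$. Moreover, $\mathcal R(\rho K)\ge\rho\mathcal R(K)$ for $0<\rho\le1$, and the reverse inequality holds for $\rho\ge1$.

**(H2)** If $K\le K'$ and $K_iy=K_i'y$, then $\langle\mathcal R_i(K)y,y\rangle\le\langle\mathcal R_i(K')y,y\rangle$. This is immediate from (2).

We fix $\beta\ge1$ and $b$ such that $-\beta I\le\mathcal H(I)\le\beta I$ and $BB^*+I\le bI$. A *subsolution* is a continuous, piecewise $C^1$, $\mathbb S_{++}$-valued function with $\dot Z\le\mathcal R(Z)$. A *supersolution* satisfies the reverse inequality. By (H1), subsolutions may be multiplied by constants in $(0,1]$, and supersolutions by constants in $[1,\infty)$.

**Lemma 1.** *(i) If $Z$ is a subsolution, $Z'$ is a supersolution and $Z(0)\le Z'(0)$, then $Z\le Z'$ at all later times.*

*(ii) Let $\varepsilon>0$ and $Z,Z'\in\mathbb S_{++}$. If $\omega Z\le\mathcal R(Z)+\varepsilon I$ and $\omega Z'\ge\mathcal R(Z')+\varepsilon I$, then $Z\le Z'$.*

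**Proof.** (i) Let $\rho(t)=e^{\eta(1+t)}$ with $\eta>0$. Suppose that $\rho Z'-Z$ becomes singular. At the first such time, choose $i$ and $y\ne0$ with $\rho Z_i'y=Z_iy$. The left derivative of $\langle(\rho Z_i'-Z_i)y,y\rangle$ is nonpositive there. By (H1) and (H2), it is at least $\eta\rho\langle Z'_iy,y\rangle>0$. This contradiction gives $Z<\rho Z'$, and we let $\eta\to0$.

(ii) Let $\rho$ be the least number with $Z\le\rho Z'$, and suppose $\rho>1$. Choose $i$ and a unit vector $y$ with $Z_iy=\rho Z_i'y$. Then
$$\omega\langle Z_iy,y\rangle-\varepsilon\le\langle\mathcal R_i(Z)y,y\rangle\le\rho\langle\mathcal R_i(Z')y,y\rangle\le\omega\langle Z_iy,y\rangle-\rho\varepsilon,$$
which is impossible. ∎

We also need three standard facts of real algebraic geometry (see [1]).

- Sets and functions defined from semialgebraic ones by finitely many real quantifiers are semialgebraic (Tarski–Seidenberg).
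- The graph of a real semialgebraic function lies in the zero set of a nonzero polynomial.
- A semialgebraic function $f$ on $(0,1]$ agrees near $0$ with a convergent Puiseux series. If $f>0$, then $f(\varepsilon)\sim c\varepsilon^a$ with $c>0$ and $a\in\mathbb Q$. We write $a=\operatorname{ord}f$.

By the last fact, a semialgebraic function grows at most polynomially at infinity. From now on $\varepsilon\in(0,1]$, and $c$ denotes positive constants independent of $\varepsilon$.

### 2.3 The Cost and Its Penalization

**Definition 2.** The cost of precision $\delta\ge0$ from $(i,x)$ in time $T$ is
$$\mathcal E_T(i,x;\delta)=\inf\Big\{\mathbb E^i\int_0^T|u_t|^2dt:\ u\text{ admissible},\ \mathbb E^i|X_T|^2\le\delta\Big\},$$
with $\inf\emptyset=\infty$. The pair $(i,x)$ is *exactly null-controllable* in time $T$ if this cost is finite for $\delta=0$. It is *approximately null-controllable* if the cost is finite for every $\delta>0$.

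Let $G_\varepsilon$ solve

$$\dot G_\varepsilon=\mathcal R(G_\varepsilon),\qquad G_\varepsilon(0)=\varepsilon I.\tag{3}$$

By Lemma 1, $G_\varepsilon$ stays between $e^{-\beta t}\varepsilon I$ and $e^{(\beta+b)t}I$, so it exists for all $t\ge0$. Comparing $G_\varepsilon(s+\cdot)$ with the subsolution $e^{-\beta s}G_\varepsilon$ gives

$$G_\varepsilon(t+s)\ge e^{-\beta s}G_\varepsilon(t),\qquad s,t\ge0.\tag{4}$$

As in [4], the dual system is driven by a predictable, square integrable $v$:
$$dY_t=-A_{\Gamma_t}^*Y_t\,dt-\int_EC^*_{\Gamma_{t-},j}v_t(j)\,\widehat q(dt,dj)+\int_Ev_t(j)\,\widetilde q(dt,dj),\qquad Y_0=y.$$
The next statement is the usual linear-quadratic verification (see [2] for $C=0$).

**Proposition 3.** *For all $i$, $x$, $y$ and $T>0$,*

$$\langle G_{\varepsilon,i}(T)^{-1}x,x\rangle=\min_u\mathbb E^i\Big[\int_0^T|u_t|^2dt+\varepsilon^{-1}|X_T|^2\Big],\tag{5}$$

$$\langle G_{\varepsilon,i}(T)y,y\rangle=\min_v\mathbb E^i\Big[\int_0^T|B^*_{\Gamma_t}Y_t|^2dt+\varepsilon|Y_T|^2\Big].\tag{6}$$

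**Proof.** The inverse $P=G_\varepsilon^{-1}$ solves
$$\dot P_i=F_i^*P_i+P_iF_i-\lambda_iP_i+\sum_jr_{ij}J_{ij}^*P_jJ_{ij}-P_iB_iB_i^*P_i.$$
By Itô's formula, the expectation in (5) equals
$$\langle P_i(T)x,x\rangle+\mathbb E^i\int_0^T|u_t+B^*_{\Gamma_t}P_{\Gamma_t}(T-t)X_t|^2dt.$$
This proves (5).

Let $z_j=Y+v(j)$ be the dual state after a jump to $j$. In mode $i$,
$$\dot Y=(\lambda_iI-F_i^*)Y-\sum_jr_{ij}J_{ij}^*z_j.$$
Itô's formula for $\langle G_{\varepsilon,\Gamma_t}(T-t)Y_t,Y_t\rangle$ and the minimum formula in (H1) give (6). Both minimizers are linear feedbacks with bounded coefficients, hence admissible. ∎

## 3 An Algebraic Riccati Equation Approach to the Cost

### 3.1 Asymptotics of the Riccati Flow

The function $\varepsilon\mapsto G_\varepsilon(T)$ need not be semialgebraic. We compare it with the solution of

$$\omega\Lambda=\mathcal R(\Lambda)+\varepsilon I.\tag{7}$$

**Lemma 4.** *For $\omega>\beta$, equation (7) has a unique solution $\Lambda_\omega(\varepsilon)\in\mathbb S_{++}$. It is semialgebraic in $(\omega,\varepsilon)$, nonincreasing in $\omega$, and satisfies*

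$$\frac{\varepsilon}{\omega+\beta}I\le\Lambda_\omega(\varepsilon)\le\frac b{\omega-\beta}I.\tag{8}$$

*Moreover, there exist $\omega_0>\beta$ and $m>0$ such that*

$$\Lambda_\omega(\varepsilon)\le\Lambda_{\omega_0}(\varepsilon)\le\omega^m\Lambda_\omega(\varepsilon)\qquad\text{for all }\omega\ge\omega_0,\ \varepsilon\in(0,1].\tag{9}$$

**Proof.** The equation $\dot Z=\mathcal R(Z)+\varepsilon I-\omega Z$ has the form (3), with $F_i+\frac\omega2I$ and $BB^*+\varepsilon I$ in place of $F_i$ and $BB^*$. The two bounds in (8) are a constant subsolution and a constant supersolution of it. The solution starting from the lower bound stays between them. It is nondecreasing, by comparison with its time translates, so it converges to a solution of (7). Uniqueness and monotonicity in $\omega$ follow from Lemma 1(ii). Uniqueness shows that (7) defines a semialgebraic function.

Let $a(\omega)=\operatorname{ord}\det\Lambda_\omega$. There is a nontrivial polynomial relation
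$$\sum_{k,l}\pi_{kl}(\omega)\,\varepsilon^k(\det\Lambda_\omega(\varepsilon))^l=0.$$
For large $\omega$ its coefficients do not all vanish, so two nonzero terms have the same order $k+l\,a(\omega)$. Hence $a(\omega)$ belongs to a fixed finite set. Being nondecreasing, it is constant on some interval $[\omega_0,\infty)$.

Together with (8), this shows that
$$g(\omega)=\sup_{0<\varepsilon\le1}\frac{\det\Lambda_{\omega_0}(\varepsilon)}{\det\Lambda_\omega(\varepsilon)}$$
is finite for $\omega\ge\omega_0$. The function $g$ is semialgebraic and nondecreasing, and $\omega_0>1$. Thus $g(\omega)\le\omega^m$ for some $m$. The eigenvalues of $\Lambda_\omega^{-1}\Lambda_{\omega_0}$ are all at least $1$, so each is at most their product. This proves (9). ∎

We write $\Lambda=\Lambda_{\omega_0}$. By (9), any larger value of $\omega_0$ gives the same orders in what follows.

**Theorem 5.** *Let $T>0$.*

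*(i) There is $c>0$ such that $c^{-1}\Lambda(\varepsilon)\le G_\varepsilon(T)\le c\Lambda(\varepsilon)$ for all $\varepsilon\in(0,1]$.*

*(ii) Let $\varphi:\mathbb S_{++}\to(0,\infty)$ be semialgebraic, nondecreasing and positively homogeneous of degree one. Put $a=\operatorname{ord}\varphi(\Lambda)$. Then $\varepsilon^{-a}\varphi(G_\varepsilon(T))$ has a limit in $(0,\infty)$ as $\varepsilon\to0$.*

**Proof.** We write $G$ for $G_\varepsilon$. The proof has four steps.

*Step 1 (upper bound).* The function $(\omega_0+\beta)e^{\omega_0t}\Lambda$ is a supersolution. By (8), it starts above $\varepsilon I$. It therefore dominates $G(t)$ for all $t\ge0$.

*Step 2 (lower bound).* Let $\nu(t)=\frac12e^{-(\beta+1)t}$ and $\mu_0=\nu(T)$. Suppose that $\dot\mu=\omega\mu$ and $0<\mu\le\mu_0$ on a subinterval of $[0,T]$. Then $Z=\mu\Lambda_\omega+\nu\varepsilon I$ is a subsolution there, because (H1) gives
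$$\mathcal R(Z)\ge\mu(\omega\Lambda_\omega-\varepsilon I)-\beta\nu\varepsilon I\ge\dot Z.$$

For $2^k\ge\omega_0$, say that level $k$ is reached at time $t$ if
$$G(t)\ge\mu_0\Lambda_{2^k}+\nu(t)\varepsilon I.$$
Put $s_k=m(k+1)2^{-k}\log2$. Suppose that level $k+1$ is reached at time $t$ and that $t+s_k\le T$. By (9), $\Lambda_{2^{k+1}}\ge2^{-m(k+1)}\Lambda_{2^k}$. We use the above subsolution with $\omega=2^k$ and $\mu(t)=2^{-m(k+1)}\mu_0$. It shows that level $k$ is reached at time $t+s_k$.

Choose $k_0$, independently of $\varepsilon$, with $2^{k_0}\ge\omega_0$ and $\sum_{k\ge k_0}s_k\le T$. For each fixed $\varepsilon$, (8) shows that every sufficiently high level is reached at time $0$. Hence level $k_0$ is reached at some time in $[0,T]$. By (4) and (9),
$$G(T)\ge e^{-\beta T}\mu_02^{-mk_0}\Lambda.$$
This proves (i).

*Step 3 (uniform continuity in time).* We claim that

$$G(t+h)\le e^{ch}G(t)\qquad\text{for }t\ge T/2,\ 0<h\le T/8,\tag{10}$$

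with $c$ independent of $t$, $h$ and $\varepsilon$. Let $\rho(t)$ be the least $\rho\ge1$ with $G(t+h)\le\rho G(t)$. By Lemma 1, $\rho$ is nonincreasing. By (4), all eigenvalues of $G(t)^{-1}G(t+h)$ are at least $e^{-\beta h}$. Therefore
$$\log\det G(t+h)-\log\det G(t)\ge\log\rho(t)-pN\beta h.$$
Sum this over $t=T/4+kh$, for $0\le k<\lfloor T/(4h)\rfloor$. The left side telescopes. It is bounded above, by Step 1 and by Step 2 at the horizon $T/4$. Hence $\lfloor T/(4h)\rfloor\log\rho(T/2)\le c$, which gives (10).

*Step 4 (semialgebraic approximation).* Fix $0<\eta\le\min(1/2,T/8)$. We construct a semialgebraic function of $\varepsilon$ that approximates $\varphi(G(T))$ with relative error $O(\eta)$.

Extend $G$ to a subsolution on $\mathbb R$ by $G(t)=e^{-\beta t}\varepsilon I$ for $t<0$. Let $\overline G=\chi*G$, where $\chi$ is a smooth probability density supported in $[0,\eta]$. By concavity and Jensen's inequality, $\overline G$ is a subsolution.

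By (i) at the horizon $\eta$, there is $\mu\in(0,\eta)$, independent of $\varepsilon$, such that $\mu\Lambda\le\eta G(\eta)$. Put
$$Z(t)=(1-\mu)\overline G(t)+\mu e^{-(\beta+1)t}\Lambda.$$
Equations (7) and (8) give $\mathcal R(\Lambda)\ge-\beta\Lambda$. Hence, on $[0,T]$,
$$\dot Z\le\mathcal R(Z)-\mu e^{-(\beta+1)T}\Lambda.$$
Also $0\le G\le c\Lambda$ on $[-\eta,T]$. Differentiating $\chi$ twice gives $-c_\eta\Lambda\le\ddot Z\le c_\eta\Lambda$ on $[0,T]$, with $c_\eta$ independent of $\varepsilon$.

By Taylor's formula, there is an integer $n$, *independent of $\varepsilon$*, such that the samples $Z_k=Z(kT/n)$ satisfy

$$Z_0\le e^{\beta\eta}\varepsilon I+\mu\Lambda,\qquad Z_{k+1}-Z_k\le\tfrac Tn\mathcal R(Z_l)\quad\text{for }0\le k<n,\ l\in\{k,k+1\}.\tag{11}$$

Let $s(\varepsilon)$ be the supremum of $\varphi(Z_n)$ over *all* $(Z_0,\dots,Z_n)\in\mathbb S_{++}^{n+1}$ satisfying (11).

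By concavity, the piecewise linear interpolation of any such sequence is a subsolution. By (4), it starts below $(e^{2\beta\eta}+\eta)G(\eta)$. Lemma 1 then gives $Z_n\le(e^{2\beta\eta}+\eta)G(T+\eta)$. Our particular sequence has $Z_n\ge(1-\eta)e^{-\beta\eta}G(T-\eta)$. With (10), these two bounds yield
$$|\log s(\varepsilon)-\log\varphi(G(T))|\le c\eta,$$
where $c$ is independent of $\varepsilon$ and $\eta$.

The function $s$ is semialgebraic, and by (i) its order is $a$. So $\varepsilon^{-a}s(\varepsilon)$ has a positive finite limit. The upper and lower limits of $\varepsilon^{-a}\varphi(G(T))$ are therefore positive and finite, with ratio at most $e^{2c\eta}$. Letting $\eta\to0$ proves (ii). ∎

### 3.2 First Application: The Power Law

For $x\ne0$, define

$$\theta(i,x)=-\operatorname{ord}\langle\Lambda_i^{-1}x,x\rangle.\tag{12}$$

This is a rational number, and it lies in $[0,1]$ by (8). Its definition involves no horizon.

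**Theorem 6.** *Let $i\in E$, $x\ne0$ and $\theta=\theta(i,x)$. For every $T>0$ the following hold.*

*(i) If $\theta=0$, then $(i,x)$ is exactly null-controllable in time $T$.*

*(ii) If $\theta=1$, then $(i,x)$ is not approximately null-controllable in time $T$.*

*(iii) If $0<\theta<1$, then $(i,x)$ is approximately but not exactly null-controllable in time $T$. There is $\kappa=\kappa(T,i,x)\in(0,\infty)$ such that*
$$\mathcal E_T(i,x;\delta)\sim\kappa\,\delta^{-\alpha}\quad\text{as }\delta\to0,\qquad\alpha=\frac\theta{1-\theta}.$$

*Moreover, the numbers $\theta(i,x)$ have a common denominator not exceeding $2^{pN(N+1)/2}$.*

**Proof.** *Step 1 (the three cases).* Let $V(s)$ be the value of (5) for $\varepsilon=1/s$. Theorem 5, with $\varphi(K)=1/\langle K_i^{-1}x,x\rangle$, gives $V(s)\sim ws^\theta$ as $s\to\infty$, for some $w>0$. Let $u_s$ be the optimal control, $\mathsf e_s$ its energy and $\mathsf d_s$ its mean-square terminal error. Thus $V(s)=\mathsf e_s+s\mathsf d_s$.

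If $\theta=0$, the controls $u_s$ are bounded in $L^2$ and $\mathsf d_s\to0$. The map $u\mapsto X_T$ is affine and continuous, so any weak limit point is an exact null control.

If $\theta=1$, every admissible control satisfies $\mathbb E^i|X_T|^2\ge\lim V(s)/s=w>0$.

Let $0<\theta<1$. Using $u_s$ at the parameter $\rho s$ gives
$$V(\rho s)\le V(s)+(\rho-1)s\mathsf d_s.$$
Divide by $s^\theta$, let $s\to\infty$, and then let $\rho\to1$ from each side. We obtain
$$\mathsf d_s\sim\theta ws^{\theta-1},\qquad\mathsf e_s\sim(1-\theta)ws^\theta.$$
Optimality of $u_s$ gives $\mathcal E_T(i,x;\mathsf d_s)=\mathsf e_s$. Since the cost is monotone in $\delta$, (iii) follows with $\kappa=(1-\theta)\theta^\alpha w^{1+\alpha}$.

*Step 2 (the denominator).* Put $W_i=B_iB_i^*+\varepsilon I$. By (7), $P=\Lambda_\omega^{-1}$ solves

$$F_i^*P_i+P_iF_i+(\omega-\lambda_i)P_i+\sum_jr_{ij}J_{ij}^*P_jJ_{ij}-P_iW_iP_i=0.\tag{13}$$

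With $L_i=F_i+\frac12(\omega-\lambda_i)I-W_iP_i$, this reads

$$L_i^*P_i+P_iL_i+\sum_jr_{ij}J_{ij}^*P_jJ_{ij}=-P_iW_iP_i.\tag{14}$$

Take $\omega=\omega_0$. The differential of (13) at $P$ is
$$\mathcal D_i(Z)=L_i^*Z_i+Z_iL_i+\sum_jr_{ij}J_{ij}^*Z_jJ_{ij},$$
and $\mathcal D(P)<0$ by (14). We claim that $\mathcal D$ is injective on symmetric families. Suppose $\mathcal D(Z)=0$ with $Z\ne0$. After a change of sign if needed, there are $\rho>0$, $i$ and $y\ne0$ with $Z\le\rho P$ and $Z_iy=\rho P_iy$. Then $\langle\mathcal D_i(\rho P-Z)y,y\rangle\ge0$, contradicting $\mathcal D(P)<0$.

The Puiseux expansion of $P$ is thus a nondegenerate zero of (13) over the algebraically closed field of complex Puiseux series. System (13) consists of $pN(N+1)/2$ quadratic equations in as many unknowns, with coefficients in $\mathbb R[\varepsilon]$.

Let $n$ be the least common denominator of the exponents appearing in the entries of $P$. The substitutions $\varepsilon^{1/n}\mapsto\zeta\varepsilon^{1/n}$, with $\zeta^n=1$, produce $n$ distinct nondegenerate zeros. By Bézout's theorem, their number is at most the product of the degrees. Hence $n\le2^{pN(N+1)/2}$. ∎

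We now return to the Riccati equation of [4], with $\mathcal B=BB^*$. Completing the square as in [4, Section 3.2], its initial value is given by
$$\langle K_0^\varepsilon y,y\rangle=\inf_v\mathbb E^i\Big[\int_0^T|B_{\Gamma_t}^*Y_t|^2dt+\varepsilon\int_0^T\!\!\int_E|v_t(j)|^2\,\widehat q(dt,dj)\Big].$$
We use this formula to define $K_0^\varepsilon$ for all systems (1). The controllability metric of [4] comes from its limit as $\varepsilon\to0$.

**Corollary 7.** *Let $a_k\in\mathbb Q\cap[0,1]$ be the order of the $k$-th smallest eigenvalue of $\Lambda_i$. The $k$-th smallest eigenvalue of $K_0^\varepsilon$ either lies between $c^{-1}\varepsilon^{a_k}$ and $c\varepsilon^{a_k}$ on $(0,1]$, or vanishes identically. The second case requires $a_k=1$. Moreover, $a_1=\max_{x\neq0}\theta(i,x)$.*

**Proof.** Apply Itô's formula to $|Y|^2$ and use Gronwall's inequality forward and backward in time. This shows that $\mathbb E^i|Y_T|^2$ is comparable to $|y|^2+\mathbb E^i\int_0^T\int_E|v|^2\,\widehat q$. By (6) and Theorem 5(i), $K_0^\varepsilon+\varepsilon I$ is comparable to $\Lambda_i(\varepsilon)$.

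This settles the case $a_k<1$ for small $\varepsilon$, and gives the upper bound when $a_k=1$. The remaining cases follow from $\varepsilon K_0^1\le K_0^\varepsilon\le K_0^1$. The last assertion holds because $\|\Lambda_i^{-1}\|$ is comparable to the trace of $\Lambda_i^{-1}$. ∎

**Remark 8.** Logarithms do appear for targets other than zero. Take $dX=u\,dt$ with $x=0$, a single jump at a time $T_1$ of rate $1$, and the target $\xi=1_{T_1\le T}$. Apply Itô's formula to $(X_t-\mathbb E[\xi\mid\mathcal F_t])^2/(T-t+\varepsilon)$. The value of (5), with $X_T-\xi$ in place of $X_T$, is then
$$\frac{(\mathbb E\xi)^2}{T+\varepsilon}+\int_0^T\frac{e^{t-2T}}{T-t+\varepsilon}\,dt\sim e^{-T}\log\frac1\varepsilon.$$

### 3.3 Independence of the Jump Rates

**Theorem 9.** *Consider two systems with the same matrices $F_i$, $B_i$, $J_{ij}$, and with rates satisfying $r_{ij}>0\iff\widetilde r_{ij}>0$. Then $\theta(i,x)=\widetilde\theta(i,x)$ for all $i$ and all $x\ne0$.*

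When $C=0$, the hypothesis says that $A$, $B$ and the transition graph are the same. In general, $A$ is adjusted with the compensator so that $F$ is unchanged.

We shall compare one system at the penalization $\varepsilon$ with the other at $\varepsilon^\sigma$, for irrational $\sigma$. The fast components of their optimal trajectories then have different frequencies and are almost orthogonal. The next lemma makes this precise. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

**Lemma 10.** *Let $S,S',L\in\mathbb R^{N\times N}$. Suppose that the eigenvalues of $L$ have negative real parts and moduli $\varrho_1\le\dots\le\varrho_N$. Let $\widehat f$ be the Fourier transform of $f(t)=Se^{tL}S'1_{t\ge0}$. For $\ell\ge4$, put $\mathcal B_\ell(L)=\bigcup_k\{\xi:\varrho_k/\ell\le|\xi|\le\ell\varrho_k\}$. Then*
$$\int_{\mathbb R\setminus\mathcal B_\ell(L)}|\widehat f|^2\le\frac{c_N}\ell\int_{\mathbb R}|\widehat f|^2,$$
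*where $c_N$ depends only on $N$.*

**Proof.** It suffices to treat one entry of $\widehat f$, normalized in $L^2$. It has the form $\sum_{l=0}^{N-1}a_l\xi^l/\det(\mathrm i\xi I-L)$. Put $\varrho_0=0$ and $\varrho_{N+1}=\infty$. Apart from the origin, the complement of $\mathcal B_\ell(L)$ is the union of the gaps $\{\ell\varrho_k<|\xi|<\varrho_{k+1}/\ell\}$, for $0\le k\le N$.

Fix a nonempty gap and let $\gamma=\prod_{k<j\le N}\varrho_j$. For $2\varrho_k\le|\xi|\le\varrho_{k+1}/2$, the modulus of the denominator is within a factor $2^N$ of $\gamma|\xi|^k$. Integrate over $[s,2s]$ and use the equivalence of norms on polynomials of degree less than $N$. This gives
$$\gamma^{-2}|a_l|^2s^{2(l-k)+1}\le c_N\qquad\text{for all }s\in(0,\infty)\text{ with }2\varrho_k\le s\le\varrho_{k+1}/4.$$
The exponent is odd, so it is at least $1$ or at most $-1$. Take $s=\varrho_{k+1}/4$ in the first case and $s=2\varrho_k$ in the second. In both cases, the integral of $\gamma^{-2}|a_l|^2|\xi|^{2(l-k)}$ over the gap is at most $c_N/\ell$, after enlarging $c_N$. Summing over $l$ and $k$ ends the proof. ∎

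**Proof of Theorem 9.** Fix an irrational $\sigma>1$. Let $\widetilde P,\widetilde W,\widetilde L$ be the matrices in (13)–(14) for the second system, at the parameters $(\widetilde\omega_0,\varepsilon)$. Let $P,W,L$ be those of the first system at $(\omega,\varepsilon^\sigma)$. The number $\omega\ge\omega_0$ will be chosen large. Note that $W\le\widetilde W$.

*Step 1 (an identity linking the two systems).* By (14), $L_i$ is stable. For $t\ge0$ define
$$\Xi_{ij}(t)=P_j^{1/2}J_{ij}e^{tL_i}P_i^{-1/2},\qquad U_i(t)=W_i^{1/2}P_ie^{tL_i}P_i^{-1/2}.$$
Integrating the Lyapunov equation (14) gives
$$\sum_jr_{ij}\int_0^\infty\Xi_{ij}^*\Xi_{ij}\,dt+\int_0^\infty U_i^*U_i\,dt=I.$$
The same identity holds with tildes. Hence, when $r_{ij}>0$, the $L^2$ norms of $\Xi_{ij}$ and $\widetilde\Xi_{ij}$ are bounded independently of $\varepsilon$ and $\omega$.

Let $d_i=\frac12(\omega-\lambda_i-\widetilde\omega_0+\widetilde\lambda_i)$, which is positive for large $\omega$. Equation (13) for $\widetilde P$ yields
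$$\widetilde L_i^*\widetilde P_i+\widetilde P_i(L_i-d_iI)=-\sum_j\widetilde r_{ij}J_{ij}^*\widetilde P_jJ_{ij}-\widetilde P_iW_iP_i.$$
Integrate this Sylvester equation. Then multiply by $\widetilde P_i^{-1/2}$ on the left and by $P_i^{-1/2}$ on the right. For $R_i=\widetilde P_i^{1/2}P_i^{-1/2}$ we get
$$R_i=\sum_j\widetilde r_{ij}\int_0^\infty e^{-d_it}\,\widetilde\Xi_{ij}^*R_j\Xi_{ij}\,dt+\int_0^\infty e^{-d_it}\,\widetilde U_i^*\widetilde W_i^{-1/2}W_i^{1/2}U_i\,dt.$$
The last integral has operator norm at most $1$, by the Cauchy–Schwarz inequality. Put $f_{ij}=\widetilde\Xi_{ij}$ and $g_{ij}=e^{-d_it}\Xi_{ij}$, extended by zero to $t<0$. Plancherel's formula gives

$$\|R_i\|\le1+\Big(\max_j\|R_j\|\Big)\sum_j\frac{\widetilde r_{ij}}{2\pi}\int_{\mathbb R}|\widehat f_{ij}|\,|\widehat g_{ij}|\,d\xi.\tag{15}$$

*Step 2 (the integrals in (15) are small).* The ordered moduli of the eigenvalues of $\widetilde L_i$ are semialgebraic in $\varepsilon$. Each is equivalent to some $c\varepsilon^a$ with $a\in\mathbb Q$. Let $\varrho$ bound those with $a\ge0$, for small $\varepsilon$. This bound does not depend on $\omega$. Likewise, each modulus for $L_i-d_iI$ is equivalent to some $c\varepsilon^{\sigma a'}$ with $a'\in\mathbb Q$.

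Fix $\ell\ge4$. We cover $\mathbb R$ by three sets and apply the Cauchy–Schwarz inequality on each.

- Outside $\mathcal B_\ell(\widetilde L_i)$, Lemma 10 bounds the integral by $c\ell^{-1/2}$.
- On $\{|\xi|\le\ell\varrho\}$, we use $\sup|\widehat g_{ij}|\le\int|g_{ij}|\le cd_i^{-1/2}$. The integral is at most $c(\ell\varrho/d_i)^{1/2}$.
- The remaining bands of $\mathcal B_\ell(\widetilde L_i)$ have $a<0$. Such an $a$ is never equal to $\sigma a'$, since $\sigma$ is irrational. For every $\ell'$, these bands are therefore disjoint from $\mathcal B_{\ell'}(L_i-d_iI)$ when $\varepsilon$ is small. By Lemma 10 applied to $g_{ij}$, their contribution tends to $0$ with $\varepsilon$.

The constants in the first two bounds do not depend on $\ell$ or $\omega$. Choose $\ell$ large and then $\omega$ large. For all small $\varepsilon$, the sum in (15) is then at most $1/2$ for every $i$.

It follows that $\max_i\|R_i\|\le2$, that is, $\widetilde P\le4P$. By (9) and (12), $\widetilde\theta(i,x)\le\sigma\theta(i,x)$. Let $\sigma\downarrow1$ and exchange the two systems. ∎

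### 3.4 Which Exponents Occur

The following family extends the example of [4, Section 3.3].

**Example 11.** Let $N=2$, $d=1$ and $E=\{1,\dots,p\}$, with $p\ge2$. Set
$$F=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Take $B_i=B$ in all modes, $F_i=F$ for $i<p$, and $F_p=0$. Mode $p$ is absorbing. Each $i<p$ jumps to a specified mode $i^+>i$, with jump matrix $I$. Each $i$ with $1<i<p$ also jumps to $i-1$, with jump matrix $\Sigma$. The rates of these jumps are arbitrary positive numbers.

Put $\theta_p=1$ and $h_p=1/4$. Suppose that positive numbers $\theta_i,h_i$, for $i<p$, satisfy

$$\theta_{i^+}=\theta_i+h_i,\quad\theta_{i-1}=\theta_i-h_i\ \ (i>1),\quad\theta_1=3h_1,\quad\theta_i\ge3h_i,\quad h_{i^+}\ge h_i.\tag{16}$$

We show that *$\theta(i,x)\le\theta_i$ for all $x\neq0$, with equality when $x_1\ne0$.* By Theorem 9, we may assume that all the rates equal one small number $r$.

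**a) Upper bound.** Let $D_i=\operatorname{diag}(1,\varepsilon^{-h_i})$ and
$$S=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad\text{so that}\quad BB^*-FS-SF^*=S>0.$$
Put $Z_i=\varepsilon^{\theta_i}D_iSD_i$ for $i<p$, and $Z_p=\varepsilon D_p^2$. For $i<p$ and $\omega=\omega_0$,
$$\varepsilon^{h_i-\theta_i}D_i^{-1}\big(\mathcal R_i(Z)-\omega Z_i\big)D_i^{-1}=\varepsilon^{3h_i-\theta_i}BB^*-FS-SF^*+(\lambda_i-\omega)\varepsilon^{h_i}S-r\sum_jSO_{ij}S.$$
Here $j$ runs over the successors of $i$, and
$$O_{ij}=\varepsilon^{\theta_i+h_i}D_iJ_{ij}^*Z_j^{-1}J_{ij}D_i.$$

These matrices are bounded independently of $\varepsilon$ and $r$. For $j=i^+$, this follows from $\theta_j=\theta_i+h_i$ and $\|D_iD_j^{-1}\|\le1$. For $j=i-1$, it follows from $\|Z_j^{-1}\|\le c\varepsilon^{h_i-\theta_i}$ and $\|D_i\|^2=\varepsilon^{-2h_i}$.

The right side of the identity is therefore at least $(1-\omega\varepsilon^{h_i}-cr)S$. This is nonnegative if $r$, and then $\varepsilon$, are small. In the absorbing mode, $\omega Z_p\le BB^*+\omega\varepsilon I$ for small $\varepsilon$. Lemma 1(ii) gives $Z\le\Lambda(\omega\varepsilon)$. Hence $\theta(i,x)\le\theta_i$.

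**b) Lower bound.** Take $\omega\ge\max(\omega_0,2r)$, and let $(k_i,l_i)$ be the first row of $\Lambda_{\omega,i}$. The Cauchy–Schwarz inequality gives

$$\langle\Lambda_{\omega,j}^{-1}x,x\rangle\ge x_1^2/k_j.\tag{17}$$

For $i<p$, the two diagonal entries of (7) then yield
$$r\frac{k_i^2}{k_{i^+}}+r\frac{l_i^2}{k_{i-1}}\le2|l_i|+\varepsilon,\qquad r\frac{l_i^2}{k_{i^+}}\le1+\varepsilon.$$
The term containing $k_{i-1}$ is absent when $i=1$. We have $2|l_i|-rl_i^2/k_{i-1}\le k_{i-1}/r$, and $\varepsilon\le ck_j$ by (8). Therefore
$$k_i^2\le c\,k_{i^+}k_{i-1}\quad(1<i<p),\qquad k_1^2\le c\,k_{1^+}^{3/2},\qquad k_p=\varepsilon/\omega.$$
The orders $b_i=\operatorname{ord}k_i$ thus satisfy
$$2b_i\ge b_{i^+}+b_{i-1}\quad(1<i<p),\qquad4b_1\ge3b_{1^+},\qquad b_p=1.$$
By (16), the $\theta_i$ satisfy the same relations with equality.

Suppose that $\Delta=\max_i(\theta_i-b_i)$ is positive, and let $i$ be the least index attaining it. Clearly $i\ne p$. The case $i=1$ gives $4\Delta\le3\Delta$, and the case $1<i<p$ gives $2\Delta<2\Delta$. Hence $b_i\ge\theta_i$ for all $i$. By (17), $\theta(i,x)\ge\theta_i$ when $x_1\ne0$.

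**Theorem 12.** *For every positive rational $\alpha$, there are a system (1), with $N=2$, $d=1$ and constant $B$, and a mode $i$ with the following properties. Every pair $(i,x)$ is approximately null-controllable in every time $T>0$, and*
$$\mathcal E_T(i,x;\delta)\sim\kappa(T,i,x)\,\delta^{-\alpha}\qquad\text{whenever }x_1\ne0.$$
*For every $p\ge2$, the value $\alpha=2^p-1$ is obtained with $p$ modes. Both statements also hold with $C=0$, if the number of modes is doubled and $B$ may depend on the mode.*

**Proof.** In Example 11, first take
$$i^+=i+1,\qquad h_i=\frac1{p+2},\qquad\theta_i=\frac{i+2}{p+2}\qquad(i<p).$$
Conditions (16) hold, and Theorem 6 gives the exponent $(i+2)/(p-i)$ in mode $i$. To obtain $\alpha=a/a'$ with $a,a'$ positive integers, choose $i=3a-2$ and $p=i+3a'$.

Next take
$$i^+=p,\qquad h_i=2^{-i-1},\qquad\theta_i=1-2^{-i-1}\qquad(i<p).$$
Conditions (16) hold again, and mode $p-1$ has $\alpha=2^p-1$.

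Finally, append to the mode the parity $\pi$ of the number of downward jumps. The process $\Sigma^{\pi_t}X_t$ is continuous. It solves a system (1) with coefficients $\Sigma^\pi F_i\Sigma^\pi$, $\Sigma^\pi B$ and $C=0$. The filtration and the norm of the state are unchanged, so the cost is unchanged too. ∎

**Remark 13.** For $p=2$, Example 11 is the system of [4, Section 3.3], after exchanging the two coordinates and merging the two modes in which $A=0$. Here $\theta_1=3/4$. The worst-case cost of that system is therefore of order $\delta^{-3}$. By Corollary 7, the least eigenvalue of its penalized metric $K_0^\varepsilon$ is of order $\varepsilon^{3/4}$.

## References

[1] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[2] O. L. V. Costa, M. D. Fragoso, M. G. Todorov. *Continuous-Time Markov Jump Linear Systems.* Springer, 2013.

[3] E. Fernández-Cara, E. Zuazua. The cost of approximate controllability for heat equations: the linear case. *Adv. Differential Equations* 5 (2000), 465–514.

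[4] D. Goreac. Nonequivalence of controllability properties for piecewise linear Markov switch processes. arXiv:1610.01892, 2016.

[5] D. Goreac. Approximately reachable directions for piecewise linear switched systems. arXiv:1807.02319, 2018.

[6] D. Goreac, C. Grosu, E. Rotenstein. Approximate and approximate null-controllability of a class of piecewise linear Markov switch systems. arXiv:1602.00920, 2016.

[7] D. Goreac, M. Martinez. Algebraic invariance conditions in the study of approximate (null-)controllability of Markov switch processes. arXiv:1507.00554, 2015.

[8] T. Krüger, D. Renfrew. Singularity degree of structured random matrices. arXiv:2108.08811, 2021.

[9] G. Lebeau, L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20 (1995), 335–356.

[10] Q. Lü, Y. Wang. A unified Kalman-type classification of controllability for linear stochastic systems. arXiv:2610.14975, 2026.

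[11] R. E. O'Malley, A. Jameson. Singular perturbations and singular arcs, Part I. *IEEE Trans. Automat. Control* 20 (1975), 218–226.
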